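\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mypar}[1]{\vspace{0.03in}\noindent{\bf #1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathcal Q}

\begin{document}
\title{Distributed Detection over Arbitrary Time Varying Networks:\\ Optimal Error Exponents and Their Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed detection in spatially correlated Gaussian noise over a deterministic time varying network. Bajovi\'c, Jakoveti\'c, Xavier, Sinopoli and Moura proved that running consensus attains the best possible error exponent if the network is connected over windows of bounded length. We find the exact range of validity of their theorem, and then remove connectivity altogether. A single protocol attains the best possible exponent at every node of every directed network, with messages whose length in bits grows as slowly as we please. We also determine the price of short messages. Let $n$ bound the age of a node's information; without connectivity, $n$ is the elapsed time. With $R$ bits per message, the smallest worst case logarithm of the ratio to the optimal error probability is of order $n/R^2+\sqrt{n/R}$. With $d$ real numbers that are linear in the observations, it is of order $n/d$. Both orders are sharp up to an additive $O(\log n)$, whenever there are at least three sensors and a sensor that enters the likelihood ratio is correlated with another one.
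\end{abstract}

\section{Introduction}

We consider $N$ sensors that decide between two hypotheses, $H_0$ and $H_1$, from Gaussian observations that are independent in time and correlated in space. The sensors exchange messages over links that change with time, and each of them makes its own decision. Reference~\cite{source} analyzes the running consensus detector in this model. It assumes symmetric weights, a lower bound on the diagonal and the nonzero weights, and a connected union graph over any $B$ consecutive rounds. Its main theorem says that every decision variable obeys the centralized large deviations principle. Consequently, the Bayes error at time $k$ is $e^{-kC+o(k)}$, where $C$ is the Chernoff information.

We first settle how far that theorem extends. For arbitrary doubly stochastic weights, it holds if a certain mixing window is $o(k)$, and this is necessary when all sensors enter the likelihood ratio (Theorem~\ref{th-rc}). With longer outages, $C$ can be out of reach for every protocol. The natural target is then the error $P_i^\star(k)$ of the Bayes test on all observations that could have reached node $i$.

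Our main result determines how closely this target can be approached. Suppose that information is never more than $\tau$ steps old, where $\tau=\infty$ means no assumption, and let $n=\min\{k,\tau\}$. Under the correlation condition of Definition~\ref{def-coupled}, the best worst case value of $\log(P_i^e(k)/P_i^\star(k))$ is, up to an additive $O(\log 2n)$, of order
\[
\frac{n}{R^2}+\sqrt{\frac nR}\quad\text{with $R$ bits per message},\qquad
\frac nd\quad\text{with $d$ linear real values per message}
\]
(Theorems~\ref{th-upper} and~\ref{th-lower}). Three consequences follow (Corollary~\ref{cor}).
\begin{itemize}
\item Any bit budget that tends to infinity gives the optimal exponent on all networks at once.
\item No fixed budget does so, and neither does any linear scheme of fixed dimension.
\item On the networks of~\cite{source}, a fixed number of bits gives the centralized error probability within a constant factor.
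\end{itemize}

We next review related work. Running consensus detection goes back to~\cite{braca}. Its large deviations over i.i.d.\ random networks are studied in~\cite{random,nongauss,inaccuracy}. References~\cite{uribe,mitra} allow communication to weaken over time, but they concern the convergence of beliefs and not the probability of error. The sharpest results on that probability are for static graphs and independent sensors. Reference~\cite{huang} bounds the ratio to the centralized Bayes error by a constant when the log-likelihood ratios are bounded, and~\cite{scala} computes the limiting ratio for Gaussian data. Testing with short messages and dependent data is classical when the decoder's samples are known in advance~\cite{shalaby}.

The closest recent work is~\cite{limit}. It introduces the benchmark $P_i^\star$ and computes its exact asymptotics for static graphs and independent sensors. We use the same benchmark, but allow correlation and arbitrary time variation, and we account for message size. With independent sensors, forwarding the latest local sums is optimal. With correlation, the correct weight of a sample depends on which other samples the decision maker has received, and the sender does not know this. The sender must therefore describe the whole path of its partial sums. The orders above are the cost of that description.

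Several of our tools are borrowed. Cuts that move in time come from the absolute infinite flow property of~\cite{touri}, and the sorted gap argument follows~\cite{noot}. Forwarding the freshest information is used for estimation in~\cite{aoi}. Our codebook rests on the link between small ball probabilities, metric entropy and quantization~\cite{kuelbs,dereich}, and the tracker~\eqref{tracker} is a form of delta modulation.

\mypar{Paper organization} Section~II collects the facts that we quote. Section~III sets up the model, and Section~IV evaluates the benchmark. Section~V treats running consensus, presents the new detector, and proves the matching bounds. Section~VI concludes.

\section{Background}

\subsection{Gaussian sequences: Large deviations}
Random variables $\Theta(k)$ satisfy the large deviations principle (LDP) with rate function $I$ if
\[
\limsup_k\tfrac1k\log P(\Theta(k)\in F)\le-\inf_F I,\qquad
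\liminf_k\tfrac1k\log P(\Theta(k)\in G)\ge-\inf_G I
\]
for all closed $F$ and open $G$. For $\gamma>0$, put $I_\gamma^\pm(x)=(x\mp4\gamma)^2/(16\gamma)$. By the G\"artner--Ellis theorem~\cite{DZ}, Gaussian variables with $\E\Theta(k)\to\pm4\gamma$ and $k\,\mathrm{Var}\,\Theta(k)\to8\gamma$ satisfy the LDP with rate function $I^\pm_\gamma$. The same LDP holds for $\Theta'(k)$ if $\frac1k\log P(|\Theta(k)-\Theta'(k)|>\epsilon)\to-\infty$ for all $\epsilon>0$~\cite[Theorem~4.2.13]{DZ}.

We write $\Q$ for the standard normal tail. It satisfies $\Q(x)\le e^{-x^2/2}$ for $x\ge0$, and $\Q(x)\ge e^{-2x^2}$ for $x\ge1$.

\subsection{Wiener measure: Small balls and isoperimetry}
Let $\mu$ be the Wiener measure on $C[0,1]$, and let $\mathcal U$ be the closed unit ball of the supremum norm. Let $\mathcal K\subset\mathcal U$ be the compact set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^1 f'^2\le1$. We use the small ball estimate, the Cameron--Martin shift inequality, and Borell's inequality; see~\cite{lishao}. They say that, for an absolute constant $c_0$ and all $\epsilon>0$, $\rho\ge0$,
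\begin{align}
\mu(\epsilon\mathcal U)&\ge e^{-c_0/\epsilon^2},\label{small}\\
\mu(f+\epsilon\mathcal U)&\ge e^{-\rho^2/2}\mu(\epsilon\mathcal U)&&\text{if } f\in\rho\mathcal K,\label{shift}\\
\mu(\epsilon\mathcal U+\rho\mathcal K)&\ge1-\Q(\rho-\alpha)&&\text{if }\mu(\epsilon\mathcal U)\ge\Q(\alpha).\label{borell}
\end{align}

\section{Detection model: Data, network and protocols}

\subsection{Data model}
Let $V=\{1,\dots,N\}$, $N\ge2$. The vectors $y(1),y(2),\dots$ are i.i.d., with law $\mathcal N(m_0,S)$ under $H_0$ and $\mathcal N(m_1,S)$ under $H_1$. Here $S$ is positive definite and $m_0\ne m_1$. Node $i$ observes $y_i(k)$. The priors $\pi_0,\pi_1$ are positive, and $\pi_{\min}$ is the smaller one. The letters $c,c_1,c_2$ denote positive constants that depend only on $N,m_0,m_1,S$ and the priors; $c$ may change from line to line.

Put $m=(m_1-m_0)/2$ and $z(k)=y(k)-(m_0+m_1)/2$. For $A\subset V$, let $S_A$ and $m_A$ be the restrictions to $A$, and define
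\[
v_A=S_A^{-1}m_A\ \ \text{(extended by zero to $\mathbb R^N$)},\qquad C_A=\tfrac12\,m^\top v_A .
\]
We write $v=v_V$, with entries $v_l$, and $C=C_V$. Then $C$ is the Chernoff information and $0\le C_A\le C$.

\begin{definition}\label{def-coupled}
The model is \emph{coupled} if $N\ge3$ and there are sensors $p\ne p'$ with $v_p\ne0$ and $S_{pp'}\ne0$.
\end{definition}

For $N\ge3$, almost every model is coupled. The rows of $Sv=m$ indexed by $A$ give
\begin{equation}\label{schur}
(v_A-v)|_A=S_A^{-1}S_{A,A^c}\,v|_{A^c}.
\end{equation}
In a coupled model, the right side is nonzero for $A=V\setminus\{p\}$. In any other model, it vanishes whenever $|A|\ge2$.

\subsection{Network model and protocol model}
A network is any sequence of directed graphs $G(1),G(2),\dots$ on $V$. At time $k$, every node observes and decides. Then, in round $k$, messages are sent simultaneously along the links of $G(k)$, and they arrive before time $k+1$.

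For $l\ne i$, let $t_{il}(k)$ be the largest $j\ge1$ such that a path leads from $l$ to $i$ through links of strictly increasing rounds in $\{j,\dots,k-1\}$. Set $t_{il}(k)=0$ if there is no such $j$, and set $t_{ii}(k)=k$. The network has \emph{age at most} $\tau\in\{1,2,\dots,\infty\}$ if $k-t_{il}(k)\le\tau$ for all $i,l,k$. Every network has age at most $\infty$. The networks of~\cite{source} have age at most $NB$, since each window of $B$ rounds carries a sample to a new node until all nodes are reached.

Each node knows the model, its index, the time, and its own links up to the current round. In a \emph{protocol}, its messages and decisions are measurable functions of this knowledge, its observations, and the messages it has received. We consider two classes.
\begin{itemize}
\item In an \emph{$R$-bit protocol}, a message takes at most $2^R$ values, silence included.
\item In a \emph{$d$-linear protocol}, a message consists of $d$ real numbers that, for each network, are affine functions of the observations. It may also carry a header of any length that does not depend on the observations.
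\end{itemize}
Running consensus with locally computed weights is $1$-linear. We write $P_i^e(k)$ for the Bayes error of node $i$ at time $k$.

\section{Full information detection: Bayes optimal test}
For $s\in\{0,\dots,k\}^N$, consider the data $\{z_l(j):j\le s_l,\ l\in V\}$. With $A(j)=\{l:s_l\ge j\}$, define
\[
T(s)=\sum_{j=1}^k v_{A(j)}^\top z(j),\qquad K(s)=\sum_{j=1}^k C_{A(j)} .
\]
From now on, $\PP$ and $\E$ refer to the \emph{reference law}, under which the $z(j)$ are i.i.d.\ $\mathcal N(0,S)$. Under this law, $T(s)\sim\mathcal N(0,2K(s))$. We encode a decision as $\delta=1$ for $H_1$ and $\delta=-1$ for $H_0$.

\begin{lemma}\label{lem-ref}
Write $T=T(s)$ and $K=K(s)$.
\begin{enumerate}
\item The Bayes error of a decision $\delta$ based on these data satisfies
\begin{equation}\label{err}
\pi_{\min}e^{-K}\E e^{-\delta T}\le P^e\le e^{-K}\E e^{-\delta T}.
\end{equation}
The smallest Bayes error lies between $\pi_{\min}e^{-K}\E e^{-|T|}$ and $e^{-K}\E e^{-|T|}$. It is therefore within constant factors of $e^{-K}/\sqrt{1+K}$.
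\item Let $b\ge0$ be an integer with $s_l\ge k-b$ for all $l$. If $Y\ge0$ depends only on the $z(j)$ with $j>k-b$, then
\begin{equation}\label{prefactor}
\E\big[Ye^{-|T|}\big]\le c\sqrt{(1+b)/k}\;\E Y .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Relative to the reference law, the data have density $e^{T-K}$ under $H_1$ and $e^{-T-K}$ under $H_0$. This gives~\eqref{err}. The expectation there is smallest for $\delta=\mathrm{sign}\,T$, and $\E e^{-|T|}$ is of order $(1+K)^{-1/2}$.

Part 2) is trivial if $b\ge k$. Otherwise, the first $k-b$ summands of $T$ add up to an $\mathcal N(0,2C(k-b))$ variable that is independent of $Y$ and of the other summands. Its density is at most $c/\sqrt{k-b}$, and $(k-b)(1+b)\ge k$.
\end{IEEEproof}

Let $T_i(k)$, $K_i(k)$ and $P_i^\star(k)$ be the values of $T$, of $K$ and of the smallest Bayes error for $s_l=t_{il}(k)$. No protocol has an error below $P^\star_i(k)$, and forwarding all raw data attains it. The \emph{loss} of a protocol is
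\[
\mathcal L_i(k)=\log\frac{P_i^e(k)}{P_i^\star(k)}\ge0 .
\]
Note that $P_i^\star(k)\ge ce^{-K_i(k)}/\sqrt k$. If the age is at most $\tau$, then $C(k-\tau)\le K_i(k)\le Ck$.

\section{Distributed detection algorithms}

\subsection{Running consensus: Exact range of optimality}
Let the matrices $W(k)$ be doubly stochastic and otherwise arbitrary. With $\eta(k)=2\,\mathrm{Diag}(v)z(k)$, running consensus is
\[
x(1)=N\eta(1),\qquad x(k+1)=\tfrac k{k+1}W(k)x(k)+\tfrac N{k+1}\eta(k+1),
\]
and node $i$ accepts $H_1$ when $x_i(k)>0$. For $j\le k$, define
\[
F(k,j)=\min\sum_{t=j}^{k-1}\ \sum_{p\notin A_{t+1},\,l\in A_t}W_{pl}(t).
\]
The minimum is over nonempty proper subsets $A_j,\dots,A_k$ of $V$ of equal cardinality. The \emph{mixing window} $B(k)$ is the least $b<k$ with $F(k,k-b)\ge1/(2N)$; if there is none, $B(k)=k$.

\begin{theorem}\label{th-rc}
If $B(k)=o(k)$, then every $x_i(k)$ satisfies the LDP with the centralized rate function ($I_C^+$ under $H_1$, $I^-_C$ under $H_0$), and $\frac1k\log P_i^e(k)\to-C$. Conversely, if $v$ has no zero entry and $\frac1k\log P_i^e(k)\to-C$ at one node, then $B(k)=o(k)$.
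\end{theorem}

Under the assumptions of~\cite{source}, any $B$ consecutive rounds contribute at least the minimal weight to $F$, so $B(k)$ is bounded. For the proof, let $J=\frac1N11^\top$, $\Phi(k,j)=W(k-1)\cdots W(j)$, and $\Phi(k,k)=I$. For fixed $i$ and $k$, put $a_j=N\Phi(k,j)^\top e_i$ and $\Delta_i(k)=\sum_{j\le k}\|a_j-1\|_1$.

\begin{lemma}\label{lem-flow}
For all $i$ and $k$, \ $B(k)\le\Delta_i(k)\le16N^{11/2}\max_{t\le k}B(t)$.
\end{lemma}

\begin{IEEEproof}
We have $F(k,k-B(k)+1)<1/(2N)$. Take minimizing sets $A_t$ and any $j$ with $k-B(k)<j\le k$. Place a unit mass on each node at time $j$, and move the fraction $W_{pl}(t)$ from $l$ to $p$ in round $t$. Every node always holds unit mass. Mass that starts in $A_j$ and ends outside $A_k$ must cross the cut in some round, so it totals less than $1/(2N)$. Since $|A_j|=|A_k|$, the same holds for the mass that goes from $A_j^c$ to $A_k$. Hence the entries of $a_j$ sum to less than $1/2$ on one of the sets $A_j$, $A_j^c$. As $1^\top a_j=N$, we get $\|a_j-1\|_1\ge1$. Summing over $j$ proves the first inequality.

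For the second, we use the following identity, valid for doubly stochastic $P$:
\begin{equation}\label{diss}
\|u\|^2-\|Pu\|^2=\sum_{p,l}P_{pl}\big(u_l-[Pu]_p\big)^2 .
\end{equation}
Suppose that $F(k,j)\ge1/(2N)$. Let $u\perp1$ be a unit vector, $u(t)=\Phi(t,j)u$, and $D=1-\|u(k)\|^2$. Two consecutive sorted entries of $u$ differ by some $g\ge N^{-3/2}$. Let $\theta$ be their midpoint, and let $A_t=\{p:u_p(t)>\theta\}$.

Assume that $D<g^2/(8N)$. By~\eqref{diss} with $P=\Phi(t,j)$, each entry of $u(t)$ is within $g/4$ of an entry of $u$, and hence at least $g/4$ away from $\theta$. Now sum~\eqref{diss} over $P=W(t)$, $j\le t<k$. The total weight from $A_t$ to $A_{t+1}^c$ and from $A_t^c$ to $A_{t+1}$ is then at most $4D/g^2<1/(2N)$. In each round, the difference of these two weights is the integer $|A_t|-|A_{t+1}|$, which must be zero. This contradicts $F(k,j)\ge1/(2N)$. Thus $D\ge1/(8N^4)$, and $\|\Phi(k,j)-J\|\le1-1/(16N^4)$.

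Finally, set $k_0=k$ and $k_{s+1}=k_s-B(k_s)$ until zero is reached. For $k_{s+1}<j\le k_s$, we obtain $\|a_j-1\|_1\le N^{3/2}(1-1/(16N^4))^s$. Summing completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th-rc}]
By Lemma~\ref{lem-flow}, for any $i$, $B(k)=o(k)$ is equivalent to $\Delta_i(k)=o(k)$. With the bounded vectors $u_j=\mathrm{Diag}(v)a_j$, the variable $x_i(k)$ is Gaussian with mean $\pm\frac2k\sum_ju_j^\top Sv$ and variance $\frac4{k^2}\sum_ju_j^\top Su_j$. Hence
\[
P_i^e(k)=\Q\big(\sqrt{2Ck}\,\cos\vartheta_k\big),
\]
where $\vartheta_k$ is the angle between $(u_1,\dots,u_k)$ and $(v,\dots,v)$ in the inner product $\sum_ju_j^\top Su_j'$. If $\Delta_i(k)=o(k)$, the mean tends to $\pm4C$ and $k$ times the variance tends to $8C$. This proves the first claim.

Conversely, the exponent $C$ forces $\cos\vartheta_k\to1$. Since $\mathrm{Diag}(v)S\,\mathrm{Diag}(v)$ is positive definite, there are scalars $\gamma_k$ with $\sum_j\|a_j-\gamma_k1\|^2=o(k)$. Because $1^\top a_j=N$, we have $\|a_j-1\|\le\|a_j-\gamma_k1\|$. The Cauchy--Schwarz inequality gives $\Delta_i(k)=o(k)$.
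\end{IEEEproof}

\subsection{Distributed detection via path forwarding}
We now construct a detector that needs no connectivity. Put
\[
\varphi(n,R)=\frac n{R^2}+\sqrt{\frac nR}\,.
\]
The construction uses a code for random walk paths whose distortion has small exponential moments.

\begin{lemma}\label{lem-code}
For all integers $r\ge16$ and $n\ge1$, there is a set $\mathcal C(r,n)$ of at most $2^r$ functions on $\{0,\dots,n\}$ with the following property. Let $X$ be a random walk from $0$ with $\mathcal N(0,1)$ steps, and let $D=\min_{f\in\mathcal C(r,n)}\max_{j\le n}|X(j)-f(j)|$. Then
\[
\log\E e^{\lambda D}\le c\lambda^2\big(1+\varphi(n,r)\big),\qquad 1\le\lambda\le r/16 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\epsilon=\sqrt{8c_0/r}$. By~\eqref{small}, $\mu(\epsilon\mathcal U)\ge e^{-r/8}\ge\Q(\sqrt r/2)$. By~\eqref{shift}, a subset of $(\sqrt r/2)\mathcal K$ whose points are more than $2\epsilon$ apart has at most $e^{r/4}\le2^{r/2}$ points. A maximal such subset is a $2\epsilon$-net. By scaling, every $\rho\mathcal K$ has a net of radius $c\rho/r$ with at most $2^{r/2}$ points.

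Take these nets for $\rho=2^s\sqrt n/r$, $s=0,\dots,\lceil2\log_2r\rceil$, and add the zero function. This gives at most $2^r$ functions $f$. The codewords are $j\mapsto\sqrt nf(j/n)$.

Write $X(j)=\sqrt n\,\beta(j/n)$ for a Brownian motion $\beta$. Let $\rho_*$ be the least $\rho$ with $\beta\in\epsilon\mathcal U+\rho\mathcal K$, and let $\xi=(\rho_*-\sqrt r/2)_+$. By~\eqref{borell}, $\PP(\xi>x)\le\Q(x)$ for $x\ge0$, so $\E e^{\xi^2/4}\le\sqrt2$.

If $\rho_*\le r\sqrt n$, one of the chosen values of $\rho$ lies in $[\rho_*,2\rho_*+\sqrt n/r]$. Then
\[
D\le\epsilon\sqrt n+c\sqrt n\,(2\rho_*+\sqrt n/r)/r .
\]
Otherwise, the zero function gives $D\le(\epsilon+\rho_*)\sqrt n\le\epsilon\sqrt n+\rho_*^2/r$. In both cases,
\[
D\le c\big(1+\varphi(n,r)\big)+c\,\xi\sqrt n/r+2\xi^2/r .
\]
The claim follows from $\lambda c\,\xi\sqrt n/r\le\xi^2/8+2\lambda^2c^2n/r^2$ and $2\lambda/r\le1/8$.
\end{IEEEproof}

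The detector has parameters $\tau\in\{1,2,\dots,\infty\}$ and $r=\lfloor R/(2N)\rfloor$. Node $l$ computes its normalized partial sums $X_l(t)=S_{ll}^{-1/2}\sum_{j\le t}z_l(j)$ and a tracker of bounded slope,
\begin{equation}\label{tracker}
Z_l(0)=0,\qquad Z_l(t)=Z_l(t-1)+\mathrm{clip}_{[-r,r]}\big(X_l(t)-Z_l(t-1)\big).
\end{equation}
All nodes use the time grid $g_0=0$, $g_{s+1}=g_s+\max\{1,\lfloor\min\{g_s,\tau\}/r^2\rfloor\}$.

\mypar{Packets} At each grid time $t>0$, node $l$ issues a packet. With $t^\circ=\max\{0,t-2\tau\}$, the packet contains:
\begin{enumerate}
\item the \emph{stamp} $t$;
\item the \emph{anchor} $\lfloor r^2Z_l(t^\circ)/\tau\rfloor$, which is $0$ if $\tau=\infty$;
\item the index of a codeword $f\in\mathcal C(r,t-t^\circ)$ closest to $j\mapsto X_l(t^\circ+j)-X_l(t^\circ)$ in the maximum norm.
\end{enumerate}
A reader estimates $X_l(t^\circ+j)$ by $f(j)$, adding $\tau/r^2$ times the anchor if $t^\circ>0$.

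\mypar{Forwarding} A packet is \emph{live} at time $k$ if its stamp lies in $\mathcal I_k=[\max\{k/r^2,k-2\tau\},k]$. Each node keeps the freshest live packet of every origin, itself included, and sends these packets on all outgoing links. A stamp is sent as its rank among the grid points of $\mathcal I_k$, with one extra symbol for a missing packet. An anchor is sent modulo $4r^3+1$.

\mypar{Decision} Let $s_l$ be the stamp of the packet of origin $l$ that node $i$ holds at time $k$, with $s_l=0$ if it holds none. Summation by parts gives
\begin{equation}\label{parts}
T(s)=\sum_{l,p:\ 0<s_p\le s_l}\gamma_{lp}X_l(s_p),
\end{equation}
where the coefficients are determined by $s$ and satisfy $|\gamma_{lp}|\le c$. In each term both stamps are live, so $s_p\ge s_l^\circ$, and the packet of $l$ supplies an estimate of $X_l(s_p)$. Let $\widetilde T$ be the result of inserting these estimates. Node $i$ accepts $H_1$ if $\widetilde x_i(k):=2\widetilde T/k$ is positive.

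\subsection{Performance of path forwarding: Upper bounds}

\begin{theorem}\label{th-upper}
There is an $R_0$, depending only on the data model, such that the following holds for every $\tau\in\{1,2,\dots,\infty\}$. The bounds apply to all networks of age at most $\tau$, all $i$ and all $k$, with $n=\min\{k,\tau\}$.
\begin{enumerate}
\item For $R\ge R_0$, path forwarding is an $R$-bit protocol, and $\mathcal L_i(k)\le c\,(\varphi(n,R)+\log2n)$.
\item For $d\ge N$, there is a $d$-linear protocol with $\mathcal L_i(k)\le c\,(n/d+\log2n)$.
\item If the model is not coupled, there is an $N$-linear protocol with $\mathcal L_i(k)=0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We prove part 1) in three steps.

\emph{Step 1: the stamps.} Let $\hat t$ be the last grid point not exceeding $t_{il}(k)$. Then $t_{il}(k)-\hat t\le n/r^2$, and so $\hat t\ge k-2\tau$. The left end of $\mathcal I_k$ is nondecreasing in $k$, so a live packet has been live since its issue. Thus $s_l=\hat t$ if $\hat t\ge k/r^2$. Otherwise $s_l=0$ and $k-2\tau<k/r^2$, which implies $k\le3n$. In both cases,
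\begin{equation}\label{stamps}
0\le t_{il}(k)-s_l\le4n/r^2,\qquad s_l\ge k-3n .
\end{equation}
In particular, $K(s)\ge K_i(k)-4NCn/r^2$.

\emph{Step 2: the message length.} The interval $\mathcal I_k$ has length at most $2n$, and grid steps that start in it have length at least $n/(2r^4)$. It therefore contains at most $4r^4+1$ grid points.

Since $Z_l$ has slope at most $r$, the anchors of two live packets of one origin differ by at most $2r^3$. A receiver that holds a live packet of that origin can thus recover the new anchor from its residue. If it holds none, then $k\le3\tau$ by Step~1. The anchor then has absolute value at most $r^3$ and is again determined. A packet takes $r+O(\log r)\le2r$ bits for large $r$, so a message takes at most $R$ bits.

\emph{Step 3: the error.} Write $T=T(s)$. For each $l$ with $s_l>0$, let $D_l$ be the distortion of its codeword, and let $E_l=|X_l(s_l^\circ)-Z_l(s_l^\circ)|$. Rounding the anchor causes an error only if $s_l^\circ>0$, and then $\tau=n$. By~\eqref{parts}, there is a $\lambda\ge1$, depending only on the data model, with
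\[
2|T-\widetilde T|\le cn/r^2+\lambda\max_l\max\{D_l,E_l\}.
\]
Choose $R_0$ so that $r\ge16\lambda$. The decision $\delta$ uses only the data indexed by $s$, and $\delta T\ge|T|-2|T-\widetilde T|$. Hence~\eqref{err} and Step~1 give
\begin{equation}\label{main-bound}
P_i^e(k)\le e^{-K_i(k)+cn/r^2}\sum_l\E\big[(e^{\lambda D_l}+e^{\lambda E_l})e^{-|T|}\big].
\end{equation}
The variable $D_l$ concerns a path of length at most $2n$ and depends only on times after $k-4n$. By~\eqref{prefactor} and Lemma~\ref{lem-code},
\[
\E\big[e^{\lambda D_l-|T|}\big]\le c\sqrt{n/k}\;e^{c\varphi(n,r)} .
\]
Next,~\eqref{tracker} implies
\[
\min\{X_l(t),Z_l(t-1)+r\}\le Z_l(t)\le\max\{X_l(t),Z_l(t-1)-r\}.
\]
Iterating these inequalities yields
\[
E_l\le\max_{0\le j\le s_l^\circ}\big(|X_l(s_l^\circ)-X_l(s_l^\circ-j)|-rj\big).
\]
The $j$th term depends only on times after $k-4n-j$. Bound the exponential of the maximum by the sum of the exponentials, and apply~\eqref{prefactor} to each term:
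\[
\E\big[e^{\lambda E_l-|T|}\big]\le c\sum_{j\ge0}\sqrt{\frac{1+4n+j}k}\;e^{(\lambda^2/2-\lambda r)j}\le c\sqrt{n/k}.
\]
Insert both estimates into~\eqref{main-bound} and divide by $P_i^\star(k)\ge ce^{-K_i(k)}/\sqrt k$. This proves part 1).

For part 2), let $d'=\lfloor d/N\rfloor$. At every time $t$, node $l$ issues the values of $X_l$ at the times $t-j\lceil\min\{t,\tau\}/d'\rceil$, $0\le j<d'$, with $X_l=0$ at negative times. Nodes forward the freshest packet of each origin and put the stamps in the header. Now $s_l=t_{il}(k)$.

In~\eqref{parts}, replace $X_l(s_p)$ by the first transmitted value at or after time $s_p$. Then $T-\widetilde T$ is a bounded combination of at most $N^2$ increments, each of length at most $\lceil n/d'\rceil$. It is a centered Gaussian variable of variance at most $c(1+n/d)$, and it depends only on times after $k-n$. Apply~\eqref{err}, and then~\eqref{prefactor} with $Y=e^{2|T-\widetilde T|}$, as above.

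For part 3),~\eqref{schur} shows that $T_i(k)$ depends on a sensor $l\ne i$ only through $X_l(t_{il}(k))$. Forwarding these sums lets node $i$ run the Bayes test exactly.
\end{IEEEproof}

\subsection{Optimality of path forwarding: Lower bounds}
A single outage in an otherwise complete network suffices to match Theorem~\ref{th-upper}.

\begin{theorem}\label{th-lower}
Let the model be coupled. There is a node $i$ with the following property. Fix a protocol, integers $1\le n\le k$, and the graphs of the rounds before $k-n$. Then undirected graphs can be chosen for the remaining rounds up to $k-1$ so that
\[
\mathcal L_i(k)\ge
\begin{cases}
c_1\varphi(n,R)-c_2\log2n,&\text{for an $R$-bit protocol, }R\ge1,\\
c_1n/d-c_2,&\text{for a $d$-linear protocol, }d\ge1.
\end{cases}
\]
If the graphs of all other rounds are complete, the resulting network has age at most $n$, and it is connected over any $n$ consecutive rounds.
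\end{theorem}

The two terms of $\varphi$ come from the two parts of the next lemma.

\begin{lemma}\label{lem-sign}
Let $q=5(R+1)$ and $\kappa>0$. Let $U_1,\dots,U_q$ be i.i.d.\ $\mathcal N(0,1)$, and let $M$ be a function of them with at most $2^R$ values. For any maps $g_s$ with values $\pm1$,
\[
\sum_{s=1}^q\E e^{-\kappa g_s(M)U_s}\ge\tfrac12\exp\Big(\max\Big\{\kappa,\frac{\kappa^2}{8q}\Big\}\Big).
\]
\end{lemma}

\begin{IEEEproof}
The vector $(g_s(M))_s$ takes at most $2^R$ values. So the probability that $g_s(M)U_s>-1$ for all $s$ is at most $2^R(1-\Q(1))^q\le1/2$. The sum is therefore at least $e^\kappa/2$. This settles the case $\kappa<4q$.

Otherwise, let $x=\kappa/(4q)\ge1$, and choose a sign vector $\omega$ that is not a value of $(g_s(M))_s$. If $\omega_sU_s\ge x$ for all $s$, then $g_s(M)U_s\le-x$ for some $s$. Hence the sum is at least $e^{\kappa x}\Q(x)^q\ge e^{\kappa x-2qx^2}=e^{\kappa^2/(8q)}$.
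\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th-lower}]
Take $p$ as in Definition~\ref{def-coupled}, and let $A=V\setminus\{p\}$. By~\eqref{schur}, some $l\in A$ has $b:=v_l-[v_A]_l\ne0$. Choose $i\in A\setminus\{l\}$.

Let $q=5(R+1)$ in the first case and $q=2d$ in the second. Put
\[
k_0=k-n,\qquad L=\lfloor(n-1)/2\rfloor,\qquad h=\lfloor L/(2q)\rfloor .
\]
If $h=0$, then $n\le4q$, and the claim follows from $\mathcal L_i(k)\ge0$ for a large enough $c_2$. So assume $h\ge1$. Then $h\ge n/(16q)$ and $q\le n$.

\emph{Step 1: the networks.} For $s=1,\dots,q$, let $t_s=k_0+L+(2s-1)h$. In network $s$, round $k_0$ is complete (if $k_0\ge1$). Round $t_s$ has the single link $\{p,i\}$. Round $k-1$ joins $i$ to all nodes of $A\setminus\{i\}$. The other rounds between $k_0$ and $k$ are empty. The last sentence of the theorem is clear from this description.

In network $s$, the statistic $T_i(k)$ is the linear functional
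\[
T_s(z)=\sum_{j\le t_s}v^\top z(j)+\sum_{t_s<j<k}v_A^\top z(j)+v_{\{i\}}^\top z(k).
\]
Let $M$ be the message from $l$ to $i$ in round $k-1$. Node $l$ has been isolated since round $k_0$. So $M$ is the same function of the data in all $q$ networks, and it depends only on the data up to time $k_0$ and on $z_l$. The samples $z_l(j)$ with $j>k_0$ affect the decision $\delta_s$ of node $i$ at time $k$ only through $M$.

\emph{Step 2: a decomposition of the data.} Use the inner product $\langle w,w'\rangle=\sum_{j\le k}w(j)^\top S^{-1}w'(j)$, and write $\sigma_a=[S^{-1}]_{aa}^{-1/2}$ for $a\in V$. Define sequences $w_0,\dots,w_q$, which vanish outside the indicated times, by
\[
w_0(j)=\frac{\sigma_pe_p}{\sqrt L}\quad(k_0<j\le k_0+L),\qquad
w_s(j)=\frac{\mathrm{sign}(b)\,\sigma_le_l}{\sqrt{2h}}\times
\begin{cases}1,&t_s-h<j\le t_s,\\-1,&t_s<j\le t_s+h.\end{cases}
\]
They have unit norm and disjoint supports. Under the reference law, we can therefore write $z=H+\sum_{s=0}^qU_sw_s$, where the $U_s=\langle z,w_s\rangle$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $H$. Put $U=(U_1,\dots,U_q)$. By Step~1, $M$ is a function of $(H,U)$, and $\delta_s$ is a function of $(H,U_0,M)$.

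For $s'\notin\{0,s\}$, the sequence $w_{s'}$ sums to zero and lies on one side of $t_s$, so $T_s(w_{s'})=0$. Consequently,
\begin{equation}\label{decomp}
T_s(z)=T_s(H)+\kappa_0U_0+\kappa U_s,\qquad
\kappa_0=v_p\sigma_p\sqrt L,\quad\kappa=|b|\sigma_l\sqrt{h/2}.
\end{equation}
Here $|\kappa_0|$ is of order $\sqrt n$, and $\kappa^2\ge cn/q$.

\emph{Step 3: linear protocols.} We have $M=M_0(H)+\Gamma U$ for a fixed matrix $\Gamma$ of rank at most $d$. Let $\Pi$ be the orthogonal projection on its kernel. Since $\mathrm{tr}\,\Pi\ge q/2$, some $s$ has $\Pi_{ss}\ge1/2$.

Write $T_s(z)=T'+\kappa[\Pi U]_s$. The last term is independent of $(T',\delta_s)$, and $T'$ is a centered Gaussian variable with smaller variance than $T_s(z)$. Thus
\[
\E e^{-\delta_sT_s(z)}\ge e^{\kappa^2/4}\,\E e^{-|T'|}\ge e^{\kappa^2/4}\,\E e^{-|T_s(z)|}.
\]
By Lemma~\ref{lem-ref}, the loss in network $s$ is at least $\kappa^2/4+\log\pi_{\min}$, as required.

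\emph{Step 4: $R$-bit protocols.} Let $\psi_s(H)$ be the minimum of $\E[e^{-\kappa g(M)U_s}\mid H]$ over maps $g$ with values $\pm1$. Condition on $(H,U_0)$ in~\eqref{decomp}. Since $M$ does not depend on $U_0$,
\begin{equation}\label{cond}
\E e^{-\delta_sT_s(z)}\ge e^{-1}\,\E\Big[\PP\big(|T_s(H)+\kappa_0U_0|\le1\mid H\big)\,\psi_s(H)\Big].
\end{equation}
Split $T_s=T^-+T_s^+$ into the contributions of the times $j\le k_0$ and $j>k_0$. The variable $T_s^+(z)$ is the sum of a term of variance $O(n)$ that does not depend on $s$ and the random walk $\sum_{k_0<j\le t_s}(v-v_A)^\top z(j)$. Also, $T_s^+(H)=\E[T_s^+(z)\mid H]$. The inequalities of Jensen and Doob give $\E\max_s|T_s^+(H)|\le c\sqrt n$.

The variable $T^-(H)=T^-(z)$ has law $\mathcal N(0,2Ck_0)$ and is independent of the $T_s^+(H)$. It lies in $[-1,1]$ with probability at least $c/\sqrt{1+k_0}$. By Markov's inequality, there is thus an event of probability at least $c/\sqrt{1+k_0}$, determined by $H$, on which $\max_s|T_s(H)|$ is at most a constant times $\sqrt n$. On this event, the conditional probability in~\eqref{cond} is at least $c/\sqrt n$ for every $s$.

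Sum~\eqref{cond} over $s$, and apply Lemma~\ref{lem-sign} conditionally on $H$:
\[
\sum_{s=1}^q\E e^{-\delta_sT_s(z)}\ge\frac c{\sqrt{n(1+k_0)}}\exp\Big(\max\Big\{\kappa,\frac{\kappa^2}{8q}\Big\}\Big).
\]
In each of the networks $K_i(k)\ge Ck_0$, so $P_i^\star(k)\le ce^{-K_i(k)}/\sqrt{1+k_0}$. By~\eqref{err} and $q\le n$, one of them has loss at least $\max\{\kappa,\kappa^2/(8q)\}-c_2\log2n$. Finally, $\kappa\ge c\sqrt{n/R}$ and $\kappa^2/q\ge cn/R^2$.
\end{IEEEproof}

\subsection{Asymptotic optimality on every network}
We can now state the counterpart of the main theorem of~\cite{source} without connectivity. Define the \emph{exponent loss} of a protocol as the supremum of $\limsup_k\mathcal L_i(k)/k$ over all networks and nodes.

\begin{corollary}[Chernoff lemma for arbitrary networks]\label{cor}
\begin{enumerate}
\item Let $R_k$ be any nondecreasing sequence that tends to infinity. There is a protocol with at most $R_k$ bits per message in round $k$ such that, uniformly over all networks and nodes,
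\[
\log P_i^e(k)=-K_i(k)+o(k).
\]
No protocol has a better exponent. If $K_i(k)/k\to\gamma>0$, the decision variable of node $i$ satisfies the LDP with rate function $I_\gamma^+$ under $H_1$ and $I_\gamma^-$ under $H_0$.
\item In a coupled model, the infimum of the exponent loss is $\Theta(R^{-2})$ over $R$-bit protocols, $R\ge R_0$. It is $\Theta(d^{-1})$ over $d$-linear protocols, $d\ge N$.
\item For each $\tau<\infty$, an $R_0$-bit protocol keeps $P_i^e(k)$ within a constant factor of the centralized Bayes error on all networks of age at most $\tau$. The factor depends only on $\tau$ and the data model.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) For each $s$ with $2^s\ge R_0$, run a copy of path forwarding with $\tau=\infty$ and $R=2^s$. Copy $s$ starts transmitting at the first time $k_s$ with $R_{k_s}\ge2^{s+1}$, so the copies together respect the budget. Copy $s$ acts as on the network whose rounds before $k_s$ are empty. This changes $A(j)$ only for $j<k_s$, and so it lowers $K_i(k)$ by at most $Ck_s$.

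At time $k$, decide with the largest $s$ for which $k_s\le\sqrt k$ (arbitrarily, if there is none). This $s$ tends to infinity. Theorem~\ref{th-upper} and Lemma~\ref{lem-ref} give the stated asymptotics and their optimality.

For the LDP, let $T$ be the statistic~\eqref{parts} of the copy in use. By~\eqref{stamps}, it differs from $T_i(k)$ in $o(k)$ summands. There are no anchor errors, since $\tau=\infty$. With Lemma~\ref{lem-code}, it follows that $\log\E e^{\lambda|T_i(k)-\widetilde T|}=o(k)$ for every fixed $\lambda>0$. Hence
\[
\tfrac1k\log\PP\big(|T_i(k)-\widetilde T|>\epsilon k\big)\to-\infty\qquad\text{for all }\epsilon>0 .
\]
By the Cauchy--Schwarz inequality, an event $\mathcal E$ determined by the first $k$ observations has probability at most $e^{Ck}\PP(\mathcal E)^{1/2}$ under either hypothesis. So $\widetilde x_i(k)$ inherits the LDP of $2T_i(k)/k$, whose law is $\mathcal N(\pm4K_i(k)/k,\,8K_i(k)/k^2)$.

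2) The upper bounds are Theorem~\ref{th-upper} with $\tau=\infty$. For the lower bounds, apply Theorem~\ref{th-lower} successively with $k=4^s$ and $n=k/2$, $s=1,2,\dots$, making all other rounds complete. The outages are disjoint, so this defines a single network on which the bound holds at all these times.

3) Theorem~\ref{th-upper} bounds $\mathcal L_i(k)$ uniformly in $k$. Since $K_i(k)\ge C(k-\tau)$, Lemma~\ref{lem-ref} bounds the ratio of $P_i^\star(k)$ to the centralized Bayes error.
\end{IEEEproof}

\mypar{Remarks on Corollary~\ref{cor}} If $\max_l(k-t_{il}(k))=o(k)$, then $\gamma=C$. Part 1) then gives the centralized rate function and the Chernoff information, as in~\cite{source}, but for directed networks with unbounded outages. Part 2) shows that, in a coupled model, the budget in part 1) cannot be bounded. It also shows that an exponent loss of $\epsilon$ costs on the order of $\epsilon^{-1/2}$ bits, against $\epsilon^{-1}$ real numbers for the best linear scheme.

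Reference~\cite{source} does not analyze the subexponential factor in the error probability. On networks connected over windows of length $B$, Theorems~\ref{th-upper} and~\ref{th-lower} determine the best worst case loss up to an additive $O(\log 2B)$. In a coupled model, it is of order $B/d$ for linear protocols and $B/R^2+\sqrt{B/R}$ for $R$-bit protocols. The dominant term of the latter changes at $R=B^{1/3}$.

Our constants, including $R_0$, depend on the data model and hence on $N$; we have not optimized them. Path forwarding needs node indices, which running consensus does not. We count only communication, and not local memory or the cost of searching the codebook.

\section{Summary}
For detection in correlated Gaussian noise, we showed that a sublinear mixing window is the exact condition for running consensus to reach the Chernoff information, when all sensors enter the likelihood ratio. We then gave a detector that reaches the best possible exponent on every time varying network, with arbitrarily slowly growing messages. In coupled models, we determined the order of the loss caused by short messages: $n/R^2+\sqrt{n/R}$ with $R$ bits, and $n/d$ with $d$ linear real values.

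\end{document}
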